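# Blunt Razor: A Sharp Exponential Lower Bound for Linear Probing by SGD with Statically Compressed Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Back Razor saves training memory by computing the forward pass exactly and back-propagating through a pruned copy of the activations. On a frozen backbone this copy is *static*: it is the same in every epoch. We determine how far a static copy can be compressed. Consider least-squares linear probing with an $n\times n$ Gaussian or random orthogonal feature matrix, where $n$ is even and tends to infinity. If the copy has $R$ bits per activation, then SGD needs at least $\frac1{100}e^{c_*/R}$ iterations to halve the loss for every target, where $c_*=\pi^2/(48\ln2)$. This holds for every compression rule, every batch size, and every target-independent schedule of positive step sizes and nonnegative heavy-ball momenta. **The constant $c_*$ is optimal**: on orthogonal features, a non-explicit dense rule lets constant-step gradient descent halve the loss in $O(R^{-10}e^{c_*/R})$ iterations for $R\le1$. In particular, static pruning that keeps a fraction $q$ of the activations at fixed precision costs $\exp(\Omega(1/(q\ln(1/q))))$ iterations as $q\to0$.

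## 1 Introduction

Activations kept for the backward pass account for much of the memory used in fine-tuning. Jiang et al. [1] showed that most of them can be discarded if the forward pass stays dense. Their method, Back Razor, keeps the largest activations of each sample and preserves accuracy at sparsities up to 97%.

Their convergence bound has two terms. The first vanishes with time. In the most favorable case, keeping a fraction $q$ of the activations slows it by a factor of about $1/q$. The second term does not vanish. One may hope that a better rule than top-$k$ removes the second term at a similar cost. Such a rule could choose the mask jointly over the dataset, change the retained values, or combine pruning with quantization.

We show that no static rule achieves this at high compression, even when only a linear head is trained. On orthogonal features, exact gradient descent solves that problem in one step. With a static copy, the number of steps grows exponentially in the reciprocal of the bit rate.

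The contributions are the following. Throughout, the number of samples $n$ is even and tends to infinity at a fixed compression level.

- We prove a lower bound of $\frac1{100}e^{c_*/R}$ iterations for least-squares probing with rotation-invariant features and any static copy of $Rn^2$ bits. It covers SGD with target-independent step sizes and heavy-ball momenta, and has a version for random labels (Theorem 1).
- We match the exponent, including its constant, on square orthogonal features. On this family, schedules and momentum cannot improve the best exponent (Theorem 2).
- We derive exponential lower bounds for pruning, either at fixed precision or, for constant-step gradient descent with bounded transient growth, at unlimited precision. On orthogonal features, redrawing the mask at every step needs only $O(1/q)$ iterations (Section 4).

## 2 Related Works

### 2.1 Activation Compression

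Exact forward passes with approximate stored activations appear in [2, 3, 1]. When the compression is unbiased and redrawn at each step, it acts as extra gradient variance [4, 5, 6]. Top-$k$ compression is known to prevent convergence on small examples in distributed and pipelined training [7, 8]. Those examples concern one compressor. Our bound concerns all static compressors of a given size, including those designed to make the iteration stable.

### 2.2 Approximate Transposes and Random Spectra

Replacing the transpose in gradient descent by another matrix is studied in tomography as unmatched backprojection [9]. With no information about the transpose, even perfectly conditioned systems require order $n$ matrix–vector products [10]. In the other direction, a diagonal multiplier can stabilize a matrix with nonzero leading principal minors [11]. Over $\mathbb C$ it can assign the spectrum freely if all principal minors are nonzero [12]. These results do not control the iteration count at a given number of bits. We know of no earlier exponential lower bound on that count.

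Our counting identity (Lemma 2) adapts the method of Dedieu and Shub [13] and its real version by Armentano, Chinta, Sahi and Shub [14], using a real Schur Jacobian as in Edelman [15]. Logarithmic energy governs rare spectra of real Gaussian matrices [16], and complex bi-invariant ensembles have explicit eigenvalue densities [17]. We need a real estimate that is uniform over all singular values (Lemma 3), and a sharp relation between energy and iteration count (Lemma 4).

## 3 Method

### 3.1 The stored copy is static

Let the rows of $X\in\mathbb R^{n\times d}$ be the frozen features of $n$ samples. The head $\theta$ is trained on

$$\mathcal L(\theta)=\tfrac12\|X\theta-y\|^2 .$$

Back Razor prunes each sample using that sample's own threshold. A sample therefore has the same stored row in every batch, and these rows form a fixed matrix $\tilde X$.

More generally, a **static rule of rate $R$** is any map $X\mapsto\tilde X\in\mathbb R^{n\times d}$ with at most $2^{Rn^2}$ possible values. For $d=n$, this means $R$ bits per activation. The rule may inspect all of $X$ and use unlimited computation. It does not see $y$.

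### 3.2 Back-propagation through a static copy

---
**Algorithm 1** SGD with a static copy

Set $\theta_{-1}=\theta_0=0$.
**for** $t=0,\dots,T-1$ **do**
  $e_t\leftarrow X\theta_t-y$  ▷ Exact forward pass.
  $g_t\leftarrow\tilde X^\top S_te_t$  ▷ Compressed backward pass.
  $\theta_{t+1}\leftarrow\theta_t-\eta_tg_t+\beta_t(\theta_t-\theta_{t-1})$
**end for**

---

The diagonal matrix $S_t$ selects and weights the mini-batch. Full-batch training has $S_t=I$. We write $A=X\tilde X^\top$, and $\|\cdot\|$ denotes the operator norm on matrices.

### 3.3 Theoretical Results

**Assumption 1.** *$n$ is even, and $UX$ has the same law as $X$ for every $U\in O(n)$.*

**Assumption 2.** *The matrices $S_t$ are independent of each other and of $(X,y)$, and $\mathbb ES_t=I$.*

**Assumption 3.** *$\eta_t>0$ and $\beta_t\ge0$. These numbers may depend on $X$, but not on $y$ or the batches.*

Assumption 1 includes Haar orthogonal features and i.i.d. centered Gaussian samples with any covariance. Appendix A discusses the assumptions and contains the proofs.

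**Lemma 1.** *Under Assumptions 2 and 3, $\mathbb E[e_T\mid X,y]=-p(A)y$, where*

$$p(z)=\prod_{t=1}^T(1-a_tz),\qquad a_t>0, \tag{1}$$

*and $p$ depends only on the step sizes and momenta.*

Put $c_*=\pi^2/(48\ln2)\approx0.297$.

**Theorem 1** (Lower bound). *Fix $R>0$ and $0<\varepsilon<1/8$. Let $X$ satisfy Assumption 1, and take any static rule of rate $R$. With probability $1-e^{-\Omega(n^2)}$ over $X$, every run of Algorithm 1 satisfying Assumptions 2 and 3 has the following properties, with expectations conditional on $X$.*

*(a) If $\mathbb E\mathcal L(\theta_T)\le\frac12\mathcal L(\theta_0)$ for every $y$, then*

$$T\ge\tfrac1{100}\,e^{c_*/R}.$$

*(b) If $y$ is uniform on $\{\pm1\}^n$, independently of $X$, and $\mathbb E\mathcal L(\theta_T)\le\varepsilon\,\mathcal L(\theta_0)$, then*

$$T\ge\tfrac1{100}\,e^{(1-8\varepsilon)^2c_*/R}.$$

**Theorem 2** (Matching rule). *There is an absolute constant $C$ with the following property. For $0<R\le1$ and all sufficiently large even $n=d$, there are a static rule of rate $R$, a step size $\eta>0$ and an integer*

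$$T\le CR^{-10}e^{c_*/R}$$

*such that $\|(I-\eta X\tilde X^\top)^T\|\le1/2$ for every $X\in O(n)$. Thus full-batch gradient descent divides the loss by at least four every $T$ steps, for every target.*

On orthogonal features, the optimal halving time therefore satisfies

$$\ln T=\frac{\pi^2}{48\ln2}\cdot\frac1R+O\!\left(\ln\frac1R\right)\qquad(R\to0).$$

**Remark.** The idea behind the constant is as follows. For a fixed copy, the eigenvalues of $A$ tend to surround the origin, while convergence requires them to lie in the right half-plane. If their log-moduli are spread over a long interval of length $L$, confining them to that half-plane costs about $\pi^2n^2/(48L)$ nats. A small budget forces a large $L$, and hence exponentially separated time scales. Lemma 4 uses a conformal map to show that no schedule avoids this cost.

## 4 Consequences for Pruning

In this section $d=n$ is even and $X$ is Haar orthogonal.

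### 4.1 Pruning at Fixed Precision

Suppose $\tilde X$ has at most $qn^2$ nonzero entries, with $q\le1/2$, each taken from a fixed set of $2^b$ numbers. There are at most $2^{(h_2(q)+bq)n^2}$ such matrices, where $h_2$ is the binary entropy. Theorem 1 gives the following.

**Corollary 1.** *Under Assumptions 2 and 3, with probability tending to one as $n\to\infty$, every such static copy needs*

$$T\ge\frac1{100}\exp\frac{c_*}{h_2(q)+bq}$$

*iterations to halve the loss for every target. For fixed $b$ and $q\to0$, the exponent is asymptotic to $\pi^2/(48\,q\ln(1/q))$.*

### 4.2 Pruning at Unlimited Precision

Extra precision can help only at the price of very large transients.

**Corollary 2.** *Fix a sufficiently small $q>0$ and let $K=e^{0.2/\sqrt q}$. With probability tending to one, the following holds for every real $\tilde X$ with at most $qn^2$ nonzero entries. If constant-step, full-batch gradient descent halves the loss for every target at an iteration $T\le K$, then $\|e_t\|>K\|e_0\|$ for some target and some $t\le T$.*

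### 4.3 Pruning with Fresh Masks

For comparison, keep each entry of $X$ with probability $q$, independently across entries and steps, in the spirit of [5]. Put $w=\theta-X^\top y$ and $g=\tilde X^\top Xw$. Since the rows of $X$ have unit norm,

$$\mathbb Eg=qw,\qquad \mathbb E\|g\|^2=q^2\|w\|^2+q(1-q)\|Xw\|^2=q\|w\|^2 .$$

A step of size one gives $\mathbb E\|w-g\|^2=(1-q)\|w\|^2$.

Table 1: Iterations needed to halve the expected loss for every target, on Haar orthogonal features with $n\to\infty$.

| Stored activations | Iterations |
|---|---|
| Exact | $1$ |
| Fresh random mask, exact values, fraction $q$ | at most $\lceil(\ln 2)/q\rceil$ |
| Any static pruning, fixed precision, fraction $q\to0$ | $\exp(\Omega(1/(q\ln(1/q))))$ |
| Best static rule, $R\to0$ bits per activation | $\exp((c_*+o(1))/R)$ |

## 5 Conclusion

Reusing one compressed copy of the activations makes least-squares probing by SGD exponentially slow in $1/R$, and on orthogonal features the optimal exponent is $c_*/R$ to leading order. Any general convergence guarantee for Back Razor that includes this case must retain an error floor, restrict the compression, or accept this slowdown.

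The result has limitations. It is asymptotic, needs $n$ at least of order $T^2$, and is vacuous at the sparsities tested in [1]. It does not cover moving features, Adam, error feedback or general Krylov methods. The rule in Theorem 2 is neither sparse nor efficient, and we do not claim that the two corollaries are tight.

# Appendix

## A Theory

### A.1 Assumptions

Assumption 1 lets us write $X=UX_0$ in law, with $U$ Haar orthogonal and independent of $X_0$. Assumption 2 allows independently drawn uniform batches of any size. Assumption 3 puts no upper bound on the steps, so it includes cosine, Chebyshev and long-step schedules.

Write $n=2m$. A density $\rho$ on $\mathbb R^{n\times n}$ is *bi-invariant* if $\rho(UAU')=\rho(A)$ for all $U,U'\in O(n)$. For an invertible $A$ with eigenvalues $z_1,\dots,z_n$, define

$$V(A)=\prod_{i<j}\frac{|z_i-z_j|}{\max(|z_i|,|z_j|)} .$$

The letter $C$ denotes absolute constants. We repeatedly use Jensen's formula: the mean of $\ln|z-re^{i\varphi}|$ over a uniform angle $\varphi$ is $\ln\max(|z|,r)$.

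### A.2 Proof of Theorem 1

We show that $V$ is rarely small (Lemma 3), and that fast convergence forces it to be small (Lemma 4).

*Proof of Lemma 1.* Taking expectations in Algorithm 1 gives $\mathbb E[e_t\mid X,y]=-p_t(A)y$, where $p_{-1}=p_0=1$ and

$$p_{t+1}=(1+\beta_t-\eta_tz)p_t-\beta_tp_{t-1}.$$

Thus $p_t(0)=1$ and $\deg p_t=t$. The ratios $u_t=p_t/p_{t-1}$ satisfy $u_0=1$ and $u_{t+1}=1+\beta_t-\eta_tz-\beta_t/u_t$. By induction, $\operatorname{Im}u_t>0$ for $t\ge1$ when $\operatorname{Im}z<0$, and $u_t\ge1$ when $z\le0$. The coefficients are real, so all roots are real and positive. ∎

**Counting invariant flags.** Let $Z$ be invertible and block upper triangular, with $2\times2$ diagonal blocks $Z_1,\dots,Z_m$. Define

$$J(Z)=\prod|z-z'|,\qquad M(Z)=\prod\max(|z|,|z'|),\qquad D(Z)=\prod|z| .$$

Each product runs over $i<j$, eigenvalues $z$ of $Z_i$, and eigenvalues $z'$ of $Z_j$. In particular, $D(Z)=\prod_{i<j}(\det Z_i)^2$.

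A *flag* of $A$ is a chain of real invariant subspaces of dimensions $2,4,\dots,n$. An adapted orthonormal basis $Q$ gives a block upper triangular matrix $Z=Q^\top AQ$, unique up to conjugation by $O(2)^m$. A matrix with simple spectrum has one flag for each ordered partition of its spectrum into conjugation-closed pairs. Hence it has at most $n!$ flags.

**Lemma 2.** *Let $A$ have a bi-invariant density. Let $Y$ be the triangular factor, with positive diagonal, in its QR decomposition. Let $O$ be Haar on $O(2)^m$ and independent of $Y$. For every measurable $F\ge0$ invariant under conjugation by $O(2)^m$,*

$$\mathbb E\sum_{\text{flags of }A}F(Z)=\mathbb E\left[F(OY)\frac{J(OY)}{D(Y)}\right].$$

*Proof.* Let $Q$ range over a piecewise smooth choice of representatives of $O(n)/O(2)^m$. The map $(Q,Z)\mapsto QZ$ is a bijection onto the invertible matrices. The map $(Q,Z)\mapsto QZQ^\top$ reaches each such matrix once per flag.

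Put $\Omega=Q^\top dQ$. Its blocks below the diagonal define the invariant volume on the quotient, of total mass $v$. Up to orthogonal factors, the differentials of the two maps are $\Omega Z+dZ$ and $\Omega Z-Z\Omega+dZ$. The term $dZ$ fills the blocks on and above the diagonal. For $j>i$, block $(j,i)$ equals $\Omega_{ji}Z_i$ in the first case and $\Omega_{ji}Z_i-Z_j\Omega_{ji}$ in the second, plus terms in blocks of $\Omega$ farther below the diagonal. The Jacobians are therefore $D(Z)$ and $J(Z)$.

Since $\rho(QZ)=\rho(QZQ^\top)=\rho(Z)$, the left side of the lemma is $v\int F\rho J\,dZ$. Also, $v\rho D\,dZ$ is the law of $Z$ in the factorization $A=QZ$. This law is invariant under left multiplication by $O(2)^m$. The QR decomposition of this $Z$ has triangular factor $Y$ and orthogonal factor in $O(2)^m$. Thus $v\rho D\,dZ$ is the law of $OY$, and $D(OY)=D(Y)$. ∎

**Lemma 3.** *If $A$ has a bi-invariant density and $s=1-1/n$, then $\mathbb E\,V(A)^{-s}\le e^{Cn^{3/2}}$.*

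*Proof.* Fix $Y$. Let $r_i=\sqrt{\det Y_i}$, and let $\sigma_i\ge2r_i$ be the sum of the singular values of $Y_i$. If $O_i$ is the rotation by $\omega$, then for a fixed phase $\omega_i$,

$$\det(O_iY_i)=r_i^2,\qquad \operatorname{tr}(O_iY_i)=\sigma_i\cos(\omega-\omega_i). \tag{2}$$

*Step 1: the mean of $J$ is comparable to its maximum.* Let $\bar J=\mathbb E_OJ(OY)$, and let $J^*$ be the maximum of $J(OY)$ over rotations. By (2), this maximum ranges over all eigenvalue pairs with product $r_i^2$ and sum in $[-\sigma_i,\sigma_i]$.

On rotations, $J$ is the absolute value of a product of resultants of quadratics. That product is a trigonometric polynomial of degree at most $n-2$ in each of the $m$ angles. It has at most $(2n)^m$ Fourier coefficients, each bounded by its mean absolute value. All $O_i$ are rotations with probability $2^{-m}$, so

$$J^*\le(4n)^m\bar J. \tag{3}$$

*Step 2: the maximum is comparable to $M$.* For $Z=OY$, let $u_i\le w_i$ be the moduli of the eigenvalues of $Z_i$. Then $u_iw_i=r_i^2$, and $u_i+w_i\le\sigma_i$ by Weyl's inequality. Call $Z$ *admissible* if the open intervals $(u_i,w_i)$ are pairwise disjoint. We claim that every admissible $Z$ satisfies

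$$M(Z)\le e^{2n^{3/2}}J^*. \tag{4}$$

Let $\ell=2/\sqrt n$, and call a block *wide* if $w_i/u_i>e^{2\ell}$. Replace the eigenvalues of each wide block by $u_ie^\ell$ and $w_ie^{-\ell}$. Replace those of each other block by $r_ie^{\pm i\varphi_i}$, with independent uniform angles. All these pairs are allowed in the definition of $J^*$. Each modulus changes by a factor at most $e^\ell$, so $\ln M$ changes by at most $\ell n^2/2=n^{3/2}$.

By Jensen's formula, only pairs of wide blocks contribute to $\mathbb E\ln(J/M)$ in the new configuration. Order the wide blocks by their intervals. Two of them that are $k$ places apart contribute at least $4\ln(1-e^{-2k\ell})$. The total is at least

$$\frac{4m}{2\ell}\int_0^\infty\ln(1-e^{-x})\,dx=-\frac{\pi^2n}{6\ell}\ge-n^{3/2}.$$

Since $\ln J^*\ge\mathbb E\ln J$, this proves (4).

*Step 3: pairs inside a block.* For the eigenvalues $z,z'$ of $O_iY_i$, put $v_i=|z-z'|/\max(|z|,|z'|)$. If $O_i$ is a reflection, they are real with opposite signs, so $v_i\ge1$. For a rotation, set $\cos\gamma=2r_i/\sigma_i$. Then (2) and $\max(|z|,|z'|)\le\sigma_i$ give

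$$v_i^2\ge|\sin(\omega-\omega_i-\gamma)\sin(\omega-\omega_i+\gamma)|.$$

The mean of $|\sin\omega|^{-s}$ is at most $1/(1-s)=n$. By Cauchy–Schwarz, $\mathbb E_Ov_i^{-s}\le n$.

*Step 4: combining.* Almost surely $A$ has an admissible flag: pair the nonreal eigenvalues with their conjugates, and pair the real ones consecutively by modulus. Moreover, $V=(J/M)\prod_iv_i$ and $J/M\le2^{n^2/2}$. By (3) and (4), every admissible $Z=OY$ satisfies

$$V^{-s}J=M\,(J/M)^{1/n}\prod_iv_i^{-s}\le e^{2n^{3/2}}(8n)^m\,\bar J\prod_iv_i^{-s}.$$

Apply Lemma 2 with $F=V^{-s}\mathbf 1_{\text{admissible}}$, and then with $F=1$. The $v_i$ are independent given $Y$, so

$$\mathbb EV^{-s}\le e^{2n^{3/2}}(8n^2)^m\,\mathbb E[\bar J/D]\le e^{2n^{3/2}}(8n^2)^m\,n!.\qquad∎$$

**The cost of fast convergence.** Let $\mathcal O_{T,\delta}$ be the set of real $n\times n$ matrices for which some polynomial of the form (1) satisfies $|p(z_j)|<3/4$ for at least $(1-\delta)n$ eigenvalues, counted with multiplicity. This set is open and invariant under similarity.

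**Lemma 4.** *If $1\le T\le\sqrt n/50$, $0\le\delta<1/4$, and $A\in\mathcal O_{T,\delta}$ is invertible, then*

$$-\ln V(A)\ge\frac{\pi^2(1-4\delta)^2n^2}{48\ln(90T)}-Cn^{3/2}.$$

*Proof. Step 1: an energy inequality.* Put $\tau=e^{-\sqrt n}$. Let $\mu$ be the law of $z_j(1+\tau^2\xi)$, where $j$ is uniform and $\xi$ has a fixed smooth radial density supported in the unit disk. Let $\bar\mu$ be the average of $\mu$ over rotations about the origin. Define

$$\Psi(z)=\int\ln\frac{\max(|z|,|z'|)}{|z-z'|}\,d\mu(z'),\qquad \mathcal E=\int\Psi\,d\mu .$$

By subharmonicity, smoothing does not decrease the expected value of $\ln|z_i-z_j|$. It raises each logarithm of a maximum by at most $\tau^2$. Each of the $n$ terms with $i=j$ contributes $2\sqrt n+O(1)$. Hence

$$n^2\mathcal E\le-2\ln V+Cn^{3/2}. \tag{5}$$

The function $\Psi$ is the logarithmic potential of $\mu-\bar\mu$. It has mean zero on circles about the origin, satisfies $-\Delta\Psi=2\pi(\mu-\bar\mu)$, and has gradient $O(|z|^{-2})$ at infinity. Write $\mathcal D(\phi)=\frac1{2\pi}\int_{\mathbb C}|\nabla\phi|^2$. Integration by parts gives $\mathcal D(\Psi)=\mathcal E$. Together with Cauchy–Schwarz, it gives

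$$\Big(\int\phi\,d(\bar\mu-\mu)\Big)^2\le\mathcal D(\phi)\,\mathcal E \tag{6}$$

for every bounded, locally Lipschitz $\phi$.

*Step 2: a test function adapted to the schedule.* On $[-\pi,\pi]$, let $h(\alpha)=(\pi^2/4-\alpha^2)_+$. The means of $h$, $h^2$ and $h'^2$ are $\pi^2/12$, $\pi^4/60$ and $\pi^2/6$. Using principal logarithms, set

$$f(z)=\sum_t\operatorname{Log}(1-a_tz),\qquad H(w)=\min(1,7|w|)\,h(\arg w),\qquad\phi_0=H\circ f .$$

The function $\phi_0$ is symmetric under conjugation. It vanishes wherever $|p|\le1$, and so near all roots of $p$. It therefore extends from $\mathbb C\setminus\mathbb R$ to a locally Lipschitz function on $\mathbb C$.

In the upper half-plane, $f'(z)=\sum_t(z-1/a_t)^{-1}$ has negative imaginary part. Integrating along segments shows that $f$ is injective there, and by symmetry in the lower half-plane. The two images lie on opposite sides of the real axis, inside the strip $|\operatorname{Im}w|<\pi T$. By conformal invariance, $\mathcal D(\phi_0)$ is at most $\frac1{2\pi}\int|\nabla H|^2$ over this strip. We split the integral into three parts.

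- The disk $|w|\le1/7$ contributes $\frac12(\pi^4/60+\pi^2/6)\le\pi^2/6$.
- The annulus $1/7\le|w|\le\pi T$ contributes $\frac{\pi^2}6\ln(7\pi T)$.
- At radius $r>\pi T$, only the angles $|\alpha|\le\arcsin(\pi T/r)\le\frac\pi2\cdot\frac{\pi T}r$ contribute. Their total is at most $\frac{\pi^2}6\int_{\pi T}^\infty(\pi T/r)^3\,dr/r=\pi^2/18$.

To accommodate the smoothing, we also cut out small disks around the roots:

$$\phi=\min\Big\{\phi_0,\ \frac{\pi^2}4\psi_1,\dots,\frac{\pi^2}4\psi_T\Big\},\qquad \psi_t(z)=\min\Big\{1,\frac{\ln^+(|1-a_tz|/\tau)}{\sqrt n}\Big\}.$$

We have $\mathcal D(\psi_t)=1/\sqrt n$, and the Dirichlet integral of a minimum is at most the sum of the individual integrals. Thus

$$\mathcal D(\phi)\le\frac{\pi^2}6\Big(\ln(7\pi T)+\frac43+\frac{3\pi^2T}{8\sqrt n}\Big)\le\frac{\pi^2}6\ln(90T). \tag{7}$$

*Step 3: values of the test function.* Suppose $|p(z)|<3/4$, and let $z'=z(1+\tau^2\xi)$ with $|\xi|\le1$.

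We first show that $\phi(z')=0$. This is immediate if some $|1-a_tz'|\le\tau$. Otherwise $a_t|z-z'|\le4\tau|1-a_tz'|$ for all $t$. Then $|p(z')|\le(1-4\tau)^{-T}|p(z)|<1$, so $\phi_0(z')=0$.

Next we bound the mean of $\phi$ on the circle of radius $r=|z'|$. We have $1/4<|p(z)-1|\le\prod_t(1+a_t|z|)-1$. By concavity of the logarithm,

$$\sum_t\ln(1+a_tr)\ge(1-\tau^2)\ln(5/4).$$

Let $x=re^{i\alpha}$ with $0\le\alpha\le\pi/2$. The formula

$$\operatorname{Log}(1+a_tx)=\int_0^{a_t}\frac{du}{u+1/x}$$

shows that each term of $f(-x)$ has argument in $[0,\alpha]$. Hence so does $f(-x)$. All terms lie in one quadrant, and $|e^w-1|\le e^{|w|}-1$. Therefore

$$|f(-x)|\ge\frac1{\sqrt2}\sum_t|\operatorname{Log}(1+a_tx)|\ge\frac1{\sqrt2}\sum_t\ln(1+a_tr)>\frac17 .$$

Every $\psi_t$ equals one in the left half-plane, so $\phi(-x)\ge h(\alpha)$. By symmetry, the circular mean of $\phi$ is at least $\pi^2/12$.

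For the remaining eigenvalues we use only $0\le\phi\le\pi^2/4$. This gives

$$\int\phi\,d(\bar\mu-\mu)\ge(1-\delta)\frac{\pi^2}{12}-\delta\frac{\pi^2}4=(1-4\delta)\frac{\pi^2}{12}.$$

Combining this with (5), (6) and (7) proves the lemma. ∎

*Proof of Theorem 1.* For $T$ and $\delta$ as in Lemma 4, Lemmas 3 and 4 and Markov's inequality give

$$\Pr(A\in\mathcal O_{T,\delta})\le\exp\Big(-\frac{\pi^2(1-4\delta)^2n^2}{48\ln(90T)}+Cn^{3/2}\Big) \tag{8}$$

whenever $A$ has a bi-invariant density.

The same bound holds for $A=UW$, with $U$ Haar and $W$ any fixed real matrix. To see this, take independent Haar matrices $U,U'$ and an independent standard Gaussian matrix $G$. Apply (8) to $U(W+\sigma G)U'$ and let $\sigma\to0$, using that $\mathcal O_{T,\delta}$ is open. The limit $UWU'$ is similar to $U'UW$, which has the law of $UW$. By Assumption 1, (8) therefore holds for $XB^\top$, for each fixed $B\in\mathbb R^{n\times d}$.

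By Lemma 1 and convexity, $\mathbb E[\mathcal L(\theta_T)\mid X,y]\ge\frac12\|p(A)y\|^2$. In case (a) this gives $\|p(A)\|\le2^{-1/2}<3/4$, so $A\in\mathcal O_{T,0}$. In case (b), Schur's inequality gives

$$\sum_j|p(z_j)|^2\le\|p(A)\|_F^2\le\varepsilon n,$$

so $A\in\mathcal O_{T,2\varepsilon}$.

Take $\delta=0$ or $\delta=2\varepsilon$ accordingly. Success requires $T\ge1$. For every integer $1\le T<\frac1{100}e^{(1-4\delta)^2c_*/R}$,

$$\frac{\pi^2(1-4\delta)^2}{48\ln(90T)}>R\ln2 .$$

There are finitely many such $T$, and all are at most $\sqrt n/50$ for large $n$. A union bound in (8), over these $T$ and the at most $2^{Rn^2}$ values of $\tilde X$, completes the proof. ∎

### A.3 Proof of Theorem 2

We construct a random copy that works with sufficiently large probability, and then apply Shannon's random coding argument. Fix an integer $L\ge2$. All $o(\cdot)$ terms refer to $n\to\infty$ with $L$ fixed.

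**The ensemble.** Let $N=Ln$ and $A=G_1\cdots G_{2L^2}$. The factors are independent $n\times n$ matrices with density proportional to $|\det G|^{N-n}e^{-N\|G\|_F^2/2}$. Then $A$ has a bi-invariant density.

Perform QR decompositions from right to left, absorbing each orthogonal factor into the next matrix. This shows that the triangular factor $Y$ of $A$ has the law of a product of $2L^2$ independent triangular factors $Y^{(j)}$. The QR Jacobian $\prod_uY_{uu}^{n-u}$ gives Bartlett's description of each factor: the entries of $\sqrt N\,Y^{(j)}$ are independent, with law $\chi_{N-u+1}$ in position $(u,u)$ and $\mathcal N(0,1)$ above the diagonal.

Write $Y^{(j)}=\Lambda+E^{(j)}$, where $\Lambda$ has diagonal blocks $\sqrt{1-2i/N}\,I_2$. Split the $m$ blocks into $k=(200L^3)^2$ consecutive groups whose sizes differ by at most one. A subscript $[g]$ denotes the diagonal submatrix on group $g$.

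A standard $a\times a$ Gaussian matrix has expected norm at most $2\sqrt a$ [18]. By Jensen's inequality, so does its strictly upper triangular part. Gaussian concentration then shows that, with probability $1-o(1)$, all entries of all $E^{(j)}$ are uniformly $o(1)$, and

$$\|E^{(j)}\|\le2,\qquad\|E^{(j)}_{[g]}\|\le2/\sqrt k\quad\text{for all }j,g.$$

The diagonal of $\Lambda$ is at least $2^{-1/2}$ and varies by at most $2/k$ within a group. So each $Y^{(j)}_{[g]}$ is within relative error $6/\sqrt k$ of a scalar matrix. Since $(1-1/L)^{L^2}\ge e^{-L-1}$, multiplying the factors gives

$$\|Y\|\le9^{L^2},\qquad\|Y_{[g]}/\varrho_g-I\|\le\frac1{8L},\qquad Y_i=(1-2i/N)^{L^2}(I_2+o(1)), \tag{9}$$

for some $\varrho_g\in[e^{-L-1},1]$. We now fix $Y$ satisfying (9).

**Good angles give convergence.** Suppose each $O_i$ is a rotation for which $O_iY_i$ has eigenvalues $r_ie^{\pm i\varphi_i}$ with $0<\varphi_i\le\pi/2-1/L$. By (9), the cosine of each rotation angle is $\cos\varphi_i+o(1)\ge3/(4L)$. Hence $Z=OY$ satisfies

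$$\langle v,Z_{[g]}v\rangle\ge\frac{\varrho_g}{2L}\|v\|^2,\qquad\|Z_{[g]}\|\le2\varrho_g .$$

Take $\eta=1/(8L)$ and $\gamma=e^{-L-1}/(64L^2)$. Expanding the square gives $\|I-\eta Z_{[g]}\|^2\le1-\varrho_g/(16L^2)$, so $\|I-\eta Z_{[g]}\|\le1-2\gamma$.

Conjugate $Z$ by the diagonal matrix equal to $\lambda^g$ on group $g$, where $\lambda=\gamma\,9^{-L^2}/2$. The part above the diagonal groups then has norm at most $\sum_{l\ge1}\lambda^l\|Z\|\le\gamma$. It follows that

$$\|(I-\eta Z)^t\|\le\lambda^{-k}(1-\gamma)^t .$$

This is at most $1/4$ at a time $T=O(L^{10}e^L)$ that depends only on $L$. Thus $Z$ lies in

$$\mathcal G=\{W:\ \|W\|\le9^{L^2},\ \|(I-\eta W)^T\|\le1/4\},$$

a set invariant under orthogonal conjugation.

**The probability of good angles.** Let $\nu$ be the symmetric probability measure with density $1/(2\pi)$ on $|\varphi|\le\pi/2-2/L$, and with its remaining mass spread uniformly over $\pi/2-2/L<|\varphi|\le\pi/2-1/L$. Put $c_l=\int\cos(l\varphi)\,d\nu$.

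On $[0,\pi]$, the function $\Phi(\varphi)=2\pi\nu([0,\varphi])-\varphi$ has sine coefficients $2c_l/l$. It vanishes up to $\pi/2-2/L$ and lies in $[0,\pi-\varphi]$ afterwards. Parseval's identity gives

$$\Sigma:=\sum_{l\ge1}\frac{c_l^2}{l^2}=\frac1{2\pi}\int_0^\pi\Phi^2\le\frac{(\pi/2+2/L)^3}{6\pi}\le\frac{\pi^2}{48}\Big(1+\frac CL\Big). \tag{10}$$

By (9), $1\le\sigma_i/(2r_i)\le2$. By (2), the event that $O_i$ is a rotation giving eigenvalue angle $\varphi\in(0,\pi)$ therefore has density at least $\sin\varphi/(4\pi)$. Change measure to independent angles distributed as $|\varphi|$ under $\nu$, and apply Jensen's inequality. The density of $\nu$ is bounded and $\ln\sin\varphi$ is integrable, so

$$\ln\mathbb E_O\Big[\mathbf 1_{\mathcal G}(OY)\frac{J(OY)}{D(Y)}\Big]\ge\mathbb E_\nu\ln\frac JD-O_L(n).$$

Define $\kappa(x)=\sum_{l\ge1}c_l^2e^{-l|x|}/l$. This function is Lipschitz because $\sum c_l^2<\infty$. It decreases on $[0,\infty)$, where its integral is $\Sigma$.

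The ratio $J/D$ is a product of factors $|1-z'/z|$, four for each pair of blocks. Expanding the logarithm in a Fourier series gives

$$\mathbb E_\nu\ln\frac JD\ge-4\sum_{i<j}\kappa(\ln r_i-\ln r_j).$$

Here we have dropped the nonnegative terms $4\ln^+(r_j/r_i)$. By (9), the $\ln r_i$ are uniformly within $o(1)$ of a decreasing sequence whose gaps are at least $2L/n$. Comparing sums with integrals,

$$4\sum_{i<j}\kappa(\ln r_i-\ln r_j)\le4m\cdot\frac n{2L}\,\Sigma+o(n^2)=\frac{n^2\Sigma}L+o(n^2).$$

Now apply Lemma 2 with $F=\mathbf 1_{\mathcal G}$. There are at most $n!$ flags, and (9) holds with probability $1-o(1)$. Hence

$$\Pr(A\in\mathcal G)\ge\exp\big(-n^2\Sigma/L-o(n^2)\big). \tag{11}$$

**The rule.** By (10), we can choose $L=\lceil c_*/R\rceil+O(1)$ so that $\Sigma/L<R\ln2$. Draw $\lfloor2^{Rn^2}\rfloor$ independent matrices $B$, each with $B^\top$ distributed as $A$. For a fixed $X\in O(n)$, the product $XB^\top$ also has the law of $A$. By (11), the probability that none of these products lies in $\mathcal G$ is at most $\exp(-e^{\Omega(n^2)})$.

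For $0<\zeta<1$, the group $O(n)$ has an operator-norm $\zeta$-net of size at most $(3/\zeta)^{n^2}$. For fixed $\zeta$ and large $n$, some draw therefore supplies a suitable $B$ for every net point. Each such $B$ has norm at most $9^{L^2}$. The map $X\mapsto(I-\eta XB^\top)^T$ is thus Lipschitz on $O(n)$ with a constant that depends only on $L$.

Choose $\zeta$ so that moving to a nearest net point changes this map by at most $1/4$. Let $\tilde X$ be the matrix $B$ assigned to that point. Then $\|(I-\eta X\tilde X^\top)^T\|\le1/2$ for every $X\in O(n)$, and $T=O(L^{10}e^L)=O(R^{-10}e^{c_*/R})$. ∎

### A.4 Proof of Corollary 2

Put $P=I-\eta X\tilde X^\top$. Suppose that $T\le K$, that $\|P^T\|\le2^{-1/2}$, and that $\|P^t\|\le K$ for all $t\le T$. Then $\|\eta\tilde X\|=\|I-P\|\le2K$.

For each support of size at most $qn^2$, fix an operator-norm net of radius $1/(50K^3)$ for the matrices on that support with norm at most $2K$. These nets do not depend on $X$. Their union has at most $2^{h_2(q)n^2}(300K^4)^{qn^2}$ elements.

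Let $B$ be a nearest net point to $\eta\tilde X$, and write $I-XB^\top=P+E$. Expanding in powers of $E$,

$$\|(P+E)^T-P^T\|\le K\big((1+K\|E\|)^T-1\big)\le1/25 .$$

Since $2^{-1/2}+1/25<3/4$, we have $XB^\top\in\mathcal O_{T,0}$. By (8) and a union bound over $B$ and $T$, the probability of this event is at most

$$K\exp\Big(n^2\Big[h_2(q)\ln2+q\ln(300K^4)-\frac{\pi^2}{48\ln(90K)}\Big]+Cn^{3/2}\Big).$$

As $q\to0$, the bracket equals $(0.8-5\pi^2/48+o(1))\sqrt q$, which is negative. For each sufficiently small fixed $q$, the probability therefore tends to zero as $n\to\infty$. ∎
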